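# Continuity Characterizes Possibilistic Answer Sets among Reduct Semantics with Degrees in [0,1]

Claude

*Autonomous unpublished manuscript*

## Abstract

In possibilistic answer set programming (PASP), one guesses a degree for each atom, evaluates negation-as-failure from the guess, and checks the guess with possibilistic logic. This scheme can also be run with probabilities, t-norms, certainty factors, or any other theory that assigns degrees in $[0,1]$ to the conclusions of a weighted definite program, and with any negation function. We consider all theories that meet three basic conditions, on certain and impossible derivations, on unrelated rules, and on the meaning of a weight. We assume neither truth-functionality nor monotonicity. We prove that the answer sets depend continuously on the weights if and only if the theory is possibilistic logic and the negation is $1-x$ up to a change of scale. Within this class, continuity thus singles out the semantics of Bauters, Schockaert, De Cock and Vermeir. For monotone theories with a continuous non-increasing negation we also prove a quantitative version, which still holds when non-classical answer sets may be discarded.

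## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem by rules with negation-as-failure (Gelfond and Lifschitz, 1988). When rules are not fully reliable, it is natural to attach a weight to each rule and a degree to each conclusion. Possibilistic ASP (PASP) computes these degrees with possibilistic logic (Dubois et al., 1994; Nicolas et al., 2006). Bauters et al. (2010) observed that in the original semantics an arbitrarily weak fact can block a fully certain rule. They proposed a semantics in which '$\mathit{not}\ b$' holds to the degree that $b$ is not certain.

Their construction has two ingredients: a theory of uncertainty for programs without negation, and a function that turns the degree of $b$ into a degree for '$\mathit{not}\ b$'. Each has many alternatives. To see what depends on the choice, consider the program $P_w$:

$$\mathbf{w:}\ \mathit{drive} \leftarrow \mathit{not}\ \mathit{train} \qquad\qquad \mathbf{1:}\ \mathit{train} \leftarrow \mathit{not}\ \mathit{drive}.$$

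For $w=1$ this is a free choice between two ways to travel. Suppose that we multiply degrees, as for independent probabilities, and negate by $1-x$. The degree $x$ of $\mathit{drive}$ must then satisfy $x=wx$. At $w=1$ there is an answer set in which we certainly drive, but at $w=0.999$ the degree of $\mathit{drive}$ is $0$ in every answer set. All the operations are continuous, yet a negligible doubt removes an option entirely. Under the semantics of Bauters et al., the degree of $\mathit{drive}$ ranges over $[0,w]$ and the option fades gradually.

Weights are rarely known exactly, so we ask which semantics are free of such jumps. We allow any theory that assigns degrees in $[0,1]$ to the atoms of weighted definite programs, subject to three conditions. It must treat certain and impossible derivations classically, it must ignore names and unrelated rules, and it must treat the weight of a rule as the degree of an additional premise. We allow any negation function that exchanges $0$ and $1$, and we define answer sets by a reduct.

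Our main result is that, up to a change of scale, exactly one of these semantics is continuous in the weights: that of Bauters et al. It is enough to require continuity of the largest degree that each atom reaches in an answer set. From this we derive that a derivation is as strong as its weakest rule, that a conclusion is as strong as its best derivation, and that negation is an involution. The result does not cover semantics that apply negation-as-failure separately in each possible world, such as P-log.

Section 2 recalls ASP and PASP, and Section 3 defines answer sets over an arbitrary theory. Section 4 shows that the possibilistic semantics is continuous, and Section 5 proves the converse. Section 6 gives the quantitative version. We end with related work and conclusions.

## 2 Preliminaries

### 2.1 Answer Set Programs

We assume an infinite supply of atoms. A *normal rule* has the form

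$$a \leftarrow a_1,\dots,a_k,\ \mathit{not}\ b_1,\dots,\mathit{not}\ b_l.$$

It is *definite* if $l=0$ and a *fact* if $k=l=0$. An atom is *derivable* from a set of definite rules if it belongs to the least set of atoms closed under them. Given normal rules and a set $M$ of atoms, delete each rule that has some $b_j\in M$ and drop the negated atoms from the others. If the derivable atoms are then exactly those of $M$, we call $M$ a *classical answer set*. We identify it with its characteristic function.

### 2.2 Possibilistic ASP

A *program* is a finite multiset of normal rules, each with a weight in $[0,1]$. A *valuation* maps the atoms of the program to $[0,1]$. Valuations are ordered pointwise, and $\|\cdot\|$ is the maximum norm.

For a definite program $Q$, let $Q_{\ge c}$ and $Q_{>c}$ consist of the rules of weight at least $c$ and greater than $c$, respectively. Possibilistic logic assigns to an atom $a$ the degree

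$$\mathrm{Nec}(Q)(a)=\max\{c\in[0,1] \mid a \text{ is derivable from } Q_{\ge c}\},$$

with $\max\emptyset=0$. If this degree is $c$, then $a$ is not derivable from $Q_{>c}$. If moreover $c>0$, then $a$ is derivable from $Q_{\ge c}$.

For a program $P$ and a valuation $V$, drop the negated atoms from each rule and replace its weight $w$ by

$$\min(w,\,1-V(b_1),\dots,1-V(b_l)).$$

Let $\Gamma_P(V)$ be the result of applying $\mathrm{Nec}$ to this definite program. The *possibilistic answer sets* of $P$ are the valuations with $V=\Gamma_P(V)$ (Bauters et al., 2010, Definition 6 and Propositions 5 and 6). We allow all weights and degrees in $[0,1]$.

## 3 Answer sets over an arbitrary theory

We first say what may take the place of $\mathrm{Nec}$. A theory may inspect the whole program, so it can take account of dependencies between derivations.

**Definition 1.** *A* theory *$D$ assigns a valuation $D(Q)$ to each definite program $Q$, subject to the following conditions.*

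- **(T1)** *$D(Q)(a)=1$ if $a$ is derivable from $Q_{\ge1}$, and $D(Q)(a)=0$ if $a$ is not derivable from $Q_{>0}$.*
- **(T2)** *$D$ commutes with renaming atoms. If $Q$ and $Q'$ share no atom, then $D(Q\cup Q')$ agrees with $D(Q)$ on the atoms of $Q$.*
- **(T3)** *In the program consisting of one fact $\mathbf{w:}\ a\leftarrow$, the atom $a$ has degree $w$. In any program, replacing a rule $\mathbf{w:}\ a\leftarrow B$ by $\mathbf{1:}\ a\leftarrow B,e$ and $\mathbf{w:}\ e\leftarrow$, with $e$ new, preserves the degrees of the old atoms.*

The second part of (T3) treats the validity of a rule as one more premise. This is also how Bauters et al. (2010, Section 4) read a weight.

**Example 1.** *Besides $\mathrm{Nec}$, each of the following is a theory.*

1. *Fix a t-norm. Combine the weights in a derivation tree with it, and take the best tree. For the product, this is quantitative deduction (van Emden, 1986).*
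2. *Keep each rule independently with probability equal to its weight, and take the probability that the atom is derivable. This is ProbLog (De Raedt et al., 2007).*
3. *Take the least probability of derivability over all joint distributions with these marginals. One may also take the greatest.*
4. *Multiply within a rule, combine rules with the same head by $x+y-xy$, and take the least fixpoint, in the style of certainty factors.*

*Every convex combination of theories is again a theory.*

**Definition 2.** *A* negation *is a function $\nu:[0,1]\to[0,1]$ with $\nu(0)=1$ and $\nu(1)=0$. It is* strong *if it is continuous, strictly decreasing, and satisfies $\nu(\nu(x))=x$.*

**Definition 3.** *Let $D$ be a theory and $\nu$ a negation. The* reduct *$P^V$ is obtained from $P$ by replacing each occurrence of a literal $\mathit{not}\ b$ with its own new atom $e$, and adding the fact $e\leftarrow$ with weight $\nu(V(b))$. A valuation $V$ is a* $(D,\nu)$-answer set *of $P$ if $V=D(P^V)$ on the atoms of $P$.*

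For $D=\mathrm{Nec}$ and $\nu(x)=1-x$ these are the possibilistic answer sets. For $D=\mathrm{Nec}$ and $\nu(x)=0$ whenever $x>0$, we obtain the semantics of Nicolas et al. (2006). The t-norm theories give fuzzy answer sets in the style of Madrid and Ojeda-Aciego (2008). All of these semantics extend classical ASP.

**Proposition 1.** *If all weights of $P$ are in $\{0,1\}$, then its $\{0,1\}$-valued $(D,\nu)$-answer sets are the classical answer sets of its rules of weight $1$.*

*Proof.* If $V$ is $\{0,1\}$-valued, all weights of $P^V$ are in $\{0,1\}$. By (T1), $D(P^V)$ is then classical derivability. The atom that replaces $\mathit{not}\ b$ is derivable exactly when $V(b)=0$. ∎

The *brave degree* of an atom $a$ is the supremum of $V(a)$ over all answer sets $V$. Its *cautious degree* is the infimum. We take $\sup\emptyset=0$ and $\inf\emptyset=1$.

**Example 2.** *One might try to protect classical answer sets with a negation that ignores small doubts. Let $\nu$ be $1$ on $[0,\frac13]$, $0$ on $[\frac23,1]$, and linear in between, and let $D=\mathrm{Nec}$. In $P_w$, the degree $x$ of drive satisfies*

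$$x=\min(w,\nu(\nu(x))).$$

*We have $\nu(\nu(x))<x$ on $(0,\frac12)$ and $\nu(\nu(x))\ge x$ on $[\frac12,1]$. So the brave degree of drive is $w$ for $w\ge\frac12$, and $0$ for $w<\frac12$. There is no jump at $w=1$, but there is one at $w=\frac12$.*

## 4 Continuity of possibilistic ASP

Possibilistic answer sets move no further than the weights do, whatever the size of the program. The proof uses the familiar fact that $\min$, $\max$ and $1-x$ do not amplify errors, together with the alternating fixpoint construction of Van Gelder (1993).

**Proposition 2.** *Every program has a possibilistic answer set. Suppose that $P$ and $P'$ have the same rules, and that corresponding weights differ by at most $\varepsilon$. Then for every possibilistic answer set $V$ of $P$ there is a possibilistic answer set $V'$ of $P'$ with $\|V-V'\|\le\varepsilon$. For rational data, $V'$ can be computed from $V$ in polynomial time.*

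*Proof.* Write $\Gamma=\Gamma_{P'}$. This map is antitone. We first show that it has a fixpoint in every non-empty box $X=\{Y\mid L_0\le Y\le U_0\}$ of valuations with $\Gamma(X)\subseteq X$.

The sequence $L_{i+1}=\Gamma(\Gamma(L_i))$ is non-decreasing. Its values lie in the finite set consisting of $0$, the weights, the values of $L_0$, and the complements of these numbers. It therefore reaches, after polynomially many steps, the least fixpoint $L$ of $\Gamma\circ\Gamma$ in $X$. The valuation $U=\Gamma(L)$ is another such fixpoint. Hence $L\le U$ and $\Gamma(U)=L$. Put

$$V'=\max(L,\min(\tfrac12,U))\in X.$$

Fix $c\in(\frac12,1]$. In the obvious notation for sets of atoms,

$$\{V'\ge c\}=\{L\ge c\},\qquad \{V'>1-c\}=\{U>1-c\}.$$

For any valuation $Y$, the set $\{\Gamma(Y)\ge c\}$ depends only on $\{Y>1-c\}$, and the set $\{\Gamma(Y)>1-c\}$ depends only on $\{Y\ge c\}$. Consequently

$$\{\Gamma(V')\ge c\}=\{\Gamma(U)\ge c\}=\{V'\ge c\},$$
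$$\{\Gamma(V')>1-c\}=\{\Gamma(L)>1-c\}=\{V'>1-c\}.$$

As $c$ ranges over $(\frac12,1]$, these sets determine a valuation. Thus $\Gamma(V')=V'$.

Taking for $X$ the set of all valuations proves existence. For the second claim, note that each coordinate of $\Gamma_P(V)$ is a maximum of minima of weights and of numbers $1-V(b)$. The expression depends only on the rules. Hence

$$\|\Gamma_{P'}(Y)-\Gamma_P(V)\|\le\max(\varepsilon,\|Y-V\|).$$

Since $\Gamma_P(V)=V$, we may take for $X$ the valuations within distance $\varepsilon$ of $V$. ∎

## 5 Characterization of possibilistic ASP

We can now state the main result.

**Theorem 1.** *Let $D$ be a theory and $\nu$ a negation. For $(D,\nu)$-answer sets, the following are equivalent.*

1. *For every fixed list of rules, the brave degree of each atom is a continuous function of the weights.*
2. *For every fixed list of rules, the cautious degree of each atom is a continuous function of the weights.*
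3. *For every fixed list of rules, the set of answer sets is non-empty and depends continuously on the weights in the Hausdorff distance.*
4. *$D=\mathrm{Nec}$ and $\nu$ is strong.*
5. *There is an increasing homeomorphism $\varphi$ of $[0,1]$ such that, for every $P$ and $V$, the valuation $V$ is an answer set of $P$ if and only if $\varphi\circ V$ is a possibilistic answer set of the program obtained by applying $\varphi$ to the weights of $P$.*

The work lies in deriving (4) from (1) or (2). We place an arbitrary computation of the theory inside a choice such as $P_w$, and switch one alternative off gradually. Continuity forces that alternative to pass through every intermediate degree. We then show that only possibilistic logic permits this.

### 5.1 Programs that solve equations

Let $Q$ be a list of $m$ definite rules and $a$ one of their atoms. Write $Q(w_1,\dots,w_m)$ for the program with the indicated weights. The *gate* of $Q$ and $a$ is the function

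$$f(w_1,\dots,w_m)=D(Q(w_1,\dots,w_m))(a).$$

We name three gates, each for the atom $a$:

- $E$ is the gate of the single fact $a\leftarrow$.
- $F$ is the gate of the rules $p\leftarrow$ and $a\leftarrow p$.
- $G$ is the gate of two copies of the fact $a\leftarrow$.

By (T3), $E(y)=y$. By (T1),

$$F(0,y)=F(y,0)=0,\quad F(1,1)=1,\quad G(1,y)=G(y,1)=1,\quad G(0,0)=0. \tag{1}$$

A theory need not be truth-functional, so joining two definite programs need not compose their gates. We therefore connect programs through double negation. Put $\eta=\nu\circ\nu$, and note that $\eta(0)=0$ and $\eta(1)=1$.

**Definition 4.** *The variable $x$ is a* term*. If $f$ is a gate with $m$ arguments, and each $s_i$ is either a constant in $[0,1]$ or an expression $\eta(t_i)$ with $t_i$ a term, then $f(s_1,\dots,s_m)$ is a term.*

A term defines a function from $[0,1]$ to $[0,1]$. These functions are closed under composition, by substitution for $x$. They include $\eta$, which is defined by $E(\eta(x))$.

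**Proposition 3.** *For every term $t$ other than $x$ there is a program $L(t)$ with an atom $o$ such that $V\mapsto V(o)$ is a bijection from the $(D,\nu)$-answer sets of $L(t)$ to the solutions of $t(x)=x$. Each occurrence of a constant in $t$ is the weight of one rule, and all other weights are $1$. The rules themselves do not depend on the values of the constants.*

*Proof.* View $t$ as a tree. For each gate in the tree, take a copy of its rules on new atoms, and call the copy of its atom $a$ the *output* of that node. Let $o$ be the output of the root. We also regard $o$ as the output of every leaf $x$.

Consider the $i$-th rule at a node $f(s_1,\dots,s_m)$. If $s_i$ is a constant, give the rule that weight. Otherwise $s_i=\eta(t_i)$. Let $b$ be the output of $t_i$, take a new atom $b'$ for this argument, and add the rule

$$\mathbf{1:}\ b'\leftarrow \mathit{not}\ b.$$

Then give the $i$-th rule weight $1$ and add $\mathit{not}\ b'$ to its body. This defines $L(t)$.

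For any $V$, the reduct $L(t)^V$ splits into parts with disjoint atoms, one for each gate and one for each atom $b'$. By (T2), $D$ evaluates these parts separately. By (T3), the part for $b'$ gives it the degree $\nu(V(b))$. Again by (T3), a rule that contained $\mathit{not}\ b'$ acts as the original definite rule with weight $\nu(V(b'))$.

Thus $V$ is an answer set if and only if the following two conditions hold:

- $V(b')=\nu(V(b))$ for every atom $b'$.
- On the atoms of each gate, $V$ is the valuation that $D$ assigns to its rules when the $i$-th weight is the constant $s_i$ or the number $\eta(V(b))$, as appropriate.

Given a proposed value $x$ for $V(o)$, these conditions determine all degrees, from the leaves to the root. They assign $t(x)$ to the output of the root. So they have one solution with $V(o)=x$ if $t(x)=x$, and none otherwise. ∎

### 5.2 Consequences of continuity

Throughout this subsection, assume (1) or (2) of Theorem 1.

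A definite program $Q$ has the unique answer set $D(Q)$, so all gates are continuous. The program with the rules $\mathbf{w:}\ b\leftarrow$ and $\mathbf{1:}\ a\leftarrow\mathit{not}\ b$ has a unique answer set, in which $a$ has degree $\nu(w)$. So $\nu$ is continuous, and hence onto.

For $w\in[0,1]$, define the terms

$$A_w(x)=E\big(\eta(F(\eta(x),w))\big),\qquad O_w(x)=E\big(\eta(G(\eta(x),w))\big).$$

They are jointly continuous in $x$ and $w$. Equation (1) gives

$$A_w(0)=A_0(x)=0,\quad A_1(1)=1,\quad O_w(1)=O_1(x)=1,\quad O_0(0)=0. \tag{2}$$

**Proposition 4.** *Let $t$ be a term and $z\in[0,1]$.*

- *(a) If $t(1)=1$, then $A_w(t(z))=z$ for some $w$.*
- *(b) If $t(0)=0$, then $O_w(t(z))=z$ for some $w$.*

*Proof.* Consider $L(A_w\circ t)$ in case (a), and $L(O_w\circ t)$ in case (b). As $w$ varies, only one weight changes. Every continuous self-map of $[0,1]$ has a non-empty compact set of fixpoints. The answer set constructed in Proposition 3 depends continuously on the fixpoint. Hence all brave and cautious degrees of these programs are attained.

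The root gate is $E$, so the only rule for $o$ has the form $o\leftarrow\mathit{not}\ v$. Every answer set satisfies $V(o)=\nu(V(v))$. We examine the pair $(V(o),V(v))$ at the two ends of the range of $w$.

- In case (a), for $w=0$ there is just one answer set, with pair $(0,1)$. For $w=1$ there is an answer set with pair $(1,0)$.
- In case (b), for $w=1$ there is just one answer set, with pair $(1,0)$. For $w=0$ there is an answer set with pair $(0,1)$.

In both cases, the brave degree of one of the atoms $o,v$ takes both values $0$ and $1$. So does the cautious degree of the other. One of these two functions of $w$ is continuous by assumption, and therefore takes every value in $[0,1]$.

It follows that $V(o)$ or $V(v)$ takes every value as $w$ and the answer set $V$ vary. Since $\nu$ is onto, $V(o)$ does so in either event. An answer set with $V(o)=z$ gives the required equation, by Proposition 3. ∎

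If we knew that $A_w(y)\le y$, part (a) would bound $t$ from below. We have assumed no such inequality, but we can derive it by using (a) and (b) together.

**Proposition 5.** *Let $t$ be a term. If $t(1)=1$, then $t(z)\ge z$ for all $z$. If $t(0)=0$, then $t(z)\le z$ for all $z$.*

*Proof.* Define

$$M(y)=\max_{w\in[0,1]}A_w(y).$$

We claim that $M(M(y))\le M(y)$. Put $z=M(M(y))$, and choose $w,w'$ with $z=A_{w'}(A_w(y))$.

The term $A_{w'}\circ A_w$ fixes $0$. Applying Proposition 4(b) to it at the point $y$ gives an $s$ with $O_s(z)=y$. The term $O_s$ fixes $1$. Applying Proposition 4(a) to it at the point $z$ gives a $w''$ with

$$z=A_{w''}(O_s(z))=A_{w''}(y)\le M(y).$$

This proves the claim.

The function $M$ is continuous, being the maximum of a jointly continuous function over a compact interval. By (2), it fixes $0$ and $1$. So every $u\in[0,1]$ has the form $M(y)$, and the claim yields $M(u)\le u$. We have shown that

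$$A_w(u)\le u\qquad\text{for all } w,u.$$

If $t(1)=1$, Proposition 4(a) now gives $z=A_w(t(z))\le t(z)$ for a suitable $w$. In particular, $O_w(u)\ge u$ for all $w,u$. If $t(0)=0$, Proposition 4(b) then gives $z=O_w(t(z))\ge t(z)$ for a suitable $w$. ∎

### 5.3 Proof of Theorem 1

*(1) or (2) implies (4).* By Proposition 5, a term that fixes both $0$ and $1$ defines the identity. This applies to $\eta$, $A_1$ and $O_0$. Thus $\nu$ is a continuous involution with $\nu(0)=1$, so it is strong.

Fix $c\in[0,1]$. As $s$ runs from $0$ to $1$, the value $A_s(c)$ moves continuously from $0$ to $c$, and $O_s(c)$ moves continuously from $c$ to $1$.

Let $f$ be the gate of rules $Q$ and an atom $a$. Let $w=(w_1,\dots,w_m)$ be any weights, and put $c=\mathrm{Nec}(Q(w))(a)$. We prove that $f(w)=c$. Since $\eta$ is the identity, terms may be used directly as arguments of $f$.

For the lower bound, we may assume $c>0$. For each $i$ with $w_i\ge c$, choose $s$ with $O_s(c)=w_i$ and use $O_s(x)$ as the $i$-th argument of $f$. For every other $i$, use the constant $w_i$. The resulting term $t$ satisfies $t(c)=f(w)$. At $x=1$, all rules of $Q(w)_{\ge c}$ receive weight $1$. These rules derive $a$, so $t(1)=1$ by (T1). Proposition 5 gives $f(w)\ge c$.

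For the upper bound, for each $i$ with $w_i\le c$, choose $s$ with $A_s(c)=w_i$ and use $A_s(x)$ as the $i$-th argument. For every other $i$, use the constant $w_i$. Again the resulting term satisfies $t(c)=f(w)$. At $x=0$, only the rules of $Q(w)_{>c}$ have positive weight. These rules do not derive $a$, so $t(0)=0$ by (T1). Proposition 5 gives $f(w)\le c$.

Hence $D=\mathrm{Nec}$.

*(4) implies (5).* We use the representation of strong negations due to Trillas (1979). The function

$$\varphi(x)=\frac{1+x-\nu(x)}2$$

is an increasing homeomorphism of $[0,1]$, and $\varphi(\nu(x))=1-\varphi(x)$. On the atoms of $P$, the valuation $\mathrm{Nec}(P^V)$ is given by the same maxima of minima as $\Gamma_P(V)$, with $\nu(V(b))$ in place of $1-V(b)$. Since $\varphi$ commutes with maxima and minima, (5) follows.

*(5) implies (3).* Apply Proposition 2 and the uniform continuity of $\varphi$ and $\varphi^{-1}$.

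*(3) implies (1) and (2).* The supremum and infimum of a coordinate change by at most the Hausdorff distance. ∎

The theorem explains two departures from classical ASP that Bauters et al. (2010, Example 3) noted. In their semantics the rule $\mathbf{1:}\ a\leftarrow\mathit{not}\ a$ has an answer set, and a free choice between two atoms has a continuum of answer sets. Every continuous semantics given by Definition 3 has both features.

**Example 3.** *Condition (T1) cannot be restricted to programs whose weights are all $0$ or $1$. Link two atoms when they occur in a common rule. Give $a$ the maximum of $\mathrm{Nec}(Q)(a)$ and the numbers $\min(w,1-w)$, where $w$ ranges over the weights in the connected component of $a$. This assignment satisfies (T2) and (T3), is classical on weights in $\{0,1\}$, and differs from $\mathrm{Nec}$. With $\nu(x)=1-x$ it satisfies the last inequality in the proof of Proposition 2. Brouwer's theorem then shows that its answer sets exist and vary continuously.*

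*The second part of (T3) is needed too. Squaring the weights of all rules with a non-empty body, and then applying $\mathrm{Nec}$, satisfies the other conditions and gives a continuous semantics.*

## 6 Selections, bounds and small jumps

There are three natural attempts to avoid Theorem 1. One could keep only some of the answer sets. One could let degrees lie anywhere between two bounds, as with imprecise probabilities. Or one could tolerate small jumps. For monotone theories, we treat all three at once.

A theory is *monotone* if raising a weight or adding a rule never lowers a degree. All theories listed in Example 1 are monotone. The *jump* of a function at a point is its oscillation there: the infimum, over neighbourhoods of the point, of the diameter of their image.

**Theorem 2.** *Let $D^-$ and $D^+$ be monotone theories, and let $\nu$ be a continuous non-increasing negation. Let $S$ assign a set $S(P)$ of valuations to each program $P$, and suppose that:*

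- *(i) if all weights of $P$ are in $\{0,1\}$, then $S(P)$ contains the classical answer sets of its rules of weight $1$;*
- *(ii) every $V\in S(P)$ satisfies $D^-(P^V)\le V\le D^+(P^V)$ on the atoms of $P$;*
- *(iii) as one weight varies, the brave and cautious degrees under $S$ have no jump larger than $\delta$.*

*Then $|\nu(\nu(x))-x|\le\delta$ for all $x$, and for every definite program $Q$,*

$$D^-(Q)-2\delta\ \le\ \mathrm{Nec}(Q)\ \le\ D^+(Q)+2\delta.$$

*Proof.* We mark gates and terms with $+$ or $-$ to show the theory in which they are evaluated. Since $\eta$ is non-decreasing, so are all terms. The construction of $L(t)$ does not depend on the theory.

Let $V\in S(L(t))$. Both theories give an atom $b'$ the degree $\nu(V(b))$, so (ii) implies $V(b')=\nu(V(b))$. Applying (ii) to the gates from the leaves to the root, we obtain

$$t^-(V(o))\le V(o)\le t^+(V(o)). \tag{3}$$

Monotonicity and (T3) also give

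$$F^+(y,w)\le F^+(y,1)=y,\qquad G^-(y,w)\ge y. \tag{4}$$

Call a term *crisp* if its constants are in $\{0,1\}$ and it fixes $0$ and $1$. By (T1), this does not depend on the theory. We claim that every crisp term $t$ satisfies

$$t^+(\eta(z))\ge z-\delta,\qquad t^-(\eta(z))\le z+\delta\qquad\text{for all } z. \tag{5}$$

For the first inequality, put $h=t^+\circ\eta$. Let $\beta(w)$ be the brave degree of $o$ under $S$ in the program $L\big(t(F(\eta(x),w))\big)$. By (3), $\beta(0)=0$. For $w=1$, the solution $x=1$ gives a $(D^+,\nu)$-answer set, which is $\{0,1\}$-valued by (T1). It is classical by Proposition 1, so $\beta(1)=1$ by (i).

By (3) and (4), every valuation that $S$ assigns to one of these programs satisfies $V(o)\le h(V(o))$. Suppose that $h(z)<z-\delta$. For $y\in(h(z),z]$ we have $h(y)\le h(z)<y$, so $V(o)$ never lies in this interval. Thus every $w$ satisfies $\beta(w)\le h(z)$ or $\beta(w)\ge z$, and both cases occur. Since $[0,1]$ is connected, some point lies in the closure of both sets of weights. The jump of $\beta$ there is at least $z-h(z)>\delta$, contrary to (iii).

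For the second inequality, put $h=t^-\circ\eta$, and consider the cautious degree of $o$ in $L\big(t(G(\eta(x),w))\big)$. It is $0$ at $w=0$ by (i), and $1$ at $w=1$ by (3). Now $V(o)\ge h(V(o))$. If $h(z)>z+\delta$, then $V(o)$ avoids $[z,h(z))$, and we again obtain a jump larger than $\delta$. This proves (5).

Applying (5) to the terms $x$ and $E(\eta(x))$ gives

$$|\eta(z)-z|\le\delta,\qquad |\eta(\eta(z))-z|\le\delta.$$

The first inequality is the assertion about $\nu$.

Now let $f$ be the gate of rules $Q$ and an atom $a$, let $w$ be any weights, and put $c=\mathrm{Nec}(Q(w))(a)$. As $\eta\circ\eta$ is continuous and fixes $0$ and $1$, there is a $z$ with $\eta(\eta(z))=c$. Then $|z-c|\le\delta$.

Suppose that $c>0$. Use $\eta(x)$ as the $i$-th argument of $f$ when $w_i\ge c$, and $0$ otherwise. This term $t$ is crisp by (T1). Monotonicity and (5) give

$$f^+(w)\ge t^+(\eta(z))\ge z-\delta\ge c-2\delta.$$

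For $c=0$ this bound is trivial.

Suppose next that $a$ is derivable from the rules $Q$. Use $\eta(x)$ as the $i$-th argument when $w_i\le c$, and $1$ otherwise. This term $t$ is also crisp, and

$$f^-(w)\le t^-(\eta(z))\le z+\delta\le c+2\delta.$$

If $a$ is not derivable, then $f^-(w)=0$ by (T1). ∎

For $D^-=D^+=D$, the theorem applies to every selection of $(D,\nu)$-answer sets that keeps the classical ones. The supremum of its jumps is at least half the supremum of $\|D(Q)-\mathrm{Nec}(Q)\|$. For $\delta=0$ and two different theories, it says that the bounds must enclose the possibilistic degrees.

**Example 4.** *Take a chain of $k$ rules that starts with a fact, each of weight $1-1/\sqrt k$. As $k$ grows, the probability of its last atom under independence tends to $0$, while its possibilistic degree tends to $1$. So for the probabilistic theory, no $\delta<\frac12$ bounds the jumps. This holds for every continuous non-increasing negation and every selection that keeps the classical answer sets.*

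## 7 Related Work

The closest work is that of Bauters et al. (2010, 2015), who introduced the semantics characterized here. Definition 3 is modelled on their reduct. They start from possibility theory and obtain the semantics by reading rules as constraints on possibility distributions. Nicolas et al. (2006) also take possibility theory as given. Theorem 1 derives both the theory and the negation from a property of the answer sets. We are not aware of an earlier characterization of this kind.

Answer sets with degrees have been studied for many choices of connectives. Madrid and Ojeda-Aciego (2012) use Brouwer's theorem to prove that stable models exist when the connectives are continuous. Kettmann et al. (2026) study fuzzy programs through approximation fixpoint theory. Continuous connectives do not ensure that an answer set survives a small change of the weights, as $P_w$ shows. The distinction between fixpoints that survive perturbation and those that do not goes back to Fort (1950).

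There is a long tradition of deriving an uncertainty calculus from postulates. Cox (1946) did so for probability. Bellman and Giertz (1973) obtained minimum and maximum from truth-functionality, monotonicity, continuity and algebraic laws, including distributivity. Nearest to our motivation, Nguyen et al. (1993) showed that minimum, maximum and $1-x$ are the least sensitive fuzzy connectives. That criterion ranks truth-functional connectives by how much they amplify errors. Theorem 1 sets no bound on amplification, and covers theories that are not truth-functional. Recursion through negation is what makes plain continuity sufficient.

Two kinds of semantics lie outside our framework. In P-log (Baral et al., 2009) and the credal semantics (Cozman and Mauá, 2017), negation-as-failure is applied within each outcome of a random experiment. The effect of '$\mathit{not}\ b$' is then not determined by the degree of $b$. In systems such as Fril (Baldwin et al., 1995), an atom carries a pair of numbers, whereas our proofs use the intermediate value theorem on a single scale.

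## 8 Conclusions

We have studied the answer set semantics that arise, through a reduct, from a negation function and a theory with degrees in $[0,1]$ that satisfies (T1)–(T3). Up to a change of scale, the possibilistic semantics is the only one whose answer sets depend continuously on the weights. On its own scale it never amplifies an error in the weights, while every other semantics in the class has a discontinuity. For monotone theories with a continuous non-increasing negation, small jumps force the theory to be uniformly close to possibilistic logic, even if non-classical answer sets are discarded. It remains open to classify the continuous semantics in which a degree consists of several numbers.
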